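# A Square-Root Law for Reload Costs in Quadratic Vehicle Routing with Evenly Spread Customers and Long Routes

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the Capacitated Vehicle Routing Problem with reload costs of Martinelli and Contardo, every edge has one of $\sigma$ colors, and consecutive edges are penalized in proportion to the difference of their colors. We determine the worst-case integrality gap of this model up to a power of $\log\sigma$. We assume that $\sigma$ is large and that $K$ fully loaded vehicles serve $n\ge\sigma^2K^4$ unit-demand customers evenly spread in a square. For every coloring, the gap of the basic three-index relaxation is at most $\sqrt\sigma(\log\sigma)^{3/2+o(1)}$. If $K\ge2$ and the capacity is a multiple of 12, some coloring has gap at least $\sqrt\sigma(\log\sigma)^{1/2-o(1)}$. This lower bound holds even when column generation over elementary routes is combined with all the inequalities of Martinelli and Contardo and with every inequality valid for the classical two-index polytope. On the same instances, a solution within a factor $\sqrt\sigma(\log\sigma)^{2+o(1)}$ of the optimum can be found in polynomial time, while a factor $\sigma^{1/2-\epsilon}$ is $\mathcal{NP}$-hard to achieve when $\sigma$ is part of the input.

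**Key Words:** Quadratic capacitated vehicle routing problem, reload costs, integrality gap, column generation, edge-labeled graphs.

## 1. Introduction

This paper studies the limits of lower bounds for the Quadratic Capacitated Vehicle Routing Problem (QCVRP) of Martinelli and Contardo [12]. The QCVRP differs from the Capacitated Vehicle Routing Problem (CVRP) in that its costs are attached to pairs of consecutive edges, called q-edges. One of its main applications is the CVRP with reload costs (CVRP-RC). There, edges have colors in $\{1,\dots,\sigma\}$, and the length of a q-edge is multiplied by $1+\alpha\Delta$, where $\Delta$ is the absolute difference of its two colors.

The experiments of [12] show that the bounds deteriorate as colors are added. The average root gap is 3.3%, 5.1% and 8.7% for 5, 10 and 20 colors. The authors propose column generation and further cutting planes as ways of strengthening their method. We ask how large the gap can become, and how much of it these remedies can remove.

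Ignoring the colors loses a factor $O(\sigma)$. We show that for long routes through evenly spread customers the correct worst-case factor is $\sqrt\sigma$, up to a power of $\log\sigma$. Our results are asymptotic and concern worst-case colorings, whereas the instances of [12] are small and randomly colored. The precise assumptions are given in Section 3.

We make three contributions. First, we construct, for any coloring, routes whose cost is within $\sqrt\sigma(\log\sigma)^{O(1)}$ of the basic linear relaxation. Second, we color any evenly spread customer set so that a gap of $\sqrt\sigma(\log\sigma)^{1/2-o(1)}$ survives column generation, all the cuts of [12] and all the cuts of the CVRP. This needs at least two vehicles and a capacity divisible by 12. The logarithmic factor comes from a labeling of the complete bipartite graph in which the labels fluctuate strongly along every long path. Third, we show that no polynomial-time bound or heuristic improves the exponent $1/2$ unless $\mathcal P=\mathcal{NP}$.

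Section 2 reviews related work, and Section 3 defines the relaxations and states the main theorem. Section 4 proves the upper bounds. Section 5 constructs the labeling, and Section 6 turns it into routing instances. Section 7 proves the hardness result, and Section 8 concludes.

## 2. Literature review

Reload costs were introduced by Wirth and Steffan [15], and the complexity of reload paths and tours is studied in [1]. Fischer and Helmberg [7] analyze the q-edge polytope of the traveling salesman problem, and [12] extends their formulation to capacitated vehicles. We know of no earlier analysis of the integrality gap of the CVRP-RC in terms of $\sigma$.

Without reload costs, the two-index relaxation of the metric CVRP has a gap bounded by a constant (see [2]). For the traveling salesman problem on random points, a constant gap larger than one survives all combs of bounded size [13].

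Two topics in extremal graph theory are close to our problem. The first is the partition of an $r$-colored complete graph into few monochromatic paths or cycles [8, 10]. This counts the color changes but ignores their size.

The second is the problem of Chvátal and Komlós [5] on monotone paths in edge-ordered complete graphs. Bucić et al. [3] find such a path of length $N^{1-o(1)}$ in every ordering of $K_N$. Their theorem could replace our Lemma 2 and would give the factor $\sigma^{1/2+o(1)}$. We use a direct algorithmic argument instead, based on the expanding subgraphs of Komlós and Szemerédi [9] in the form given by Tomon [14].

In the other direction, Calderbank, Chung and Sturtevant [4] limit monotone paths by labeling each edge with the binary sum of its endpoints. Our labeling is a randomized version of theirs. It has in particular no monotone path of linear length, a consequence that we do not pursue. A bound on monotone paths would not suffice here, because a route may move back and forth through the colors. We control such movements with the truncated variation of [11].

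## 3. Formulations and main result

Let $V=\{0\}\cup V^+$ consist of a depot and $n$ customers in the unit square, and let $\gamma_{ij}$ denote the Euclidean distance. Demands are equal to one, and there are $K$ vehicles of capacity $Q=n/K$. Visiting customer $j$ between $i$ and $k$ costs

$$c_{ijk}=\tfrac12(\gamma_{ij}+\gamma_{jk})\bigl(1+\alpha|col(ij)-col(jk)|\bigr),$$

where the length of a depot edge is doubled. This is the cost of [12] without its rounding, which becomes negligible when the coordinates are scaled up.

Throughout, $\alpha>0$ is fixed, and $c$ and $C$ denote positive constants that depend only on $\alpha$. We assume that

$$\sigma\ge\sigma_0(\alpha)\qquad\text{and}\qquad n\ge\sigma^2K^4. \tag{1}$$

A customer is *regular* if every other customer is at distance at least $1/(20\sqrt n)$ from it. The customers are *evenly spread* if at least $0.99n$ of them are regular. A square grid is evenly spread. So is a uniform random sample, with high probability, since each of its points is irregular with probability at most $\pi/400$.

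We denote the optimal value by $z^*$ and compare it with two bounds.

- The *weak bound* $z_{LP}$ is the value of the linear relaxation of the three-index formulation of [12], with no further inequalities.
- The *strong bound* $z_{CG}$ is the least cost of a nonnegative weighting $\theta$ of the feasible elementary routes that has total weight $K$ and covers every customer exactly once. Such a weighting induces edge values $\xi$ and q-edge values $y$. We require that $(\xi,y)$ satisfy all the inequalities of Sections 3 and 4 of [12], and that $\xi$ lie in the convex hull of the CVRP solutions.

The inequalities are recalled in Section 6.3. The root bound of [12] lies between $z_{LP}$ and $z_{CG}$.

**Theorem 1** *Assume (1), and let the customers be evenly spread.*

*(i) For every coloring,*
$$z^*\le C\sqrt{\sigma\log^3\sigma\,\log\log\sigma}\;z_{LP}.$$
*A solution of cost at most $C\sqrt\sigma\,\log^2\sigma\,\log\log\sigma\;z_{LP}$ can be found in polynomial time.*

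*(ii) If $K\ge2$ and $Q$ is a multiple of 12, there is a coloring for which*
$$z^*\ge c\,\frac{\sqrt{\sigma\log\sigma}}{(\log\log\sigma)^2}\;z_{CG}.$$

*(iii) For fixed $K$ and $\epsilon>0$, with $\sigma$ part of the input, it is $\mathcal{NP}$-hard to approximate $z^*$ within a factor $\sigma^{1/2-\epsilon}$, even if the customers form a square grid.*

The *variation* $\operatorname{var}(P)$ of a path $P$ whose consecutive edges have real labels $\varphi_1,\dots,\varphi_\ell$ is $\sum_i|\varphi_{i+1}-\varphi_i|$. We use the fact that any $M$ points in the unit square lie on a path of length $O(\sqrt M)$, which is found by sweeping horizontal strips [6].

## 4. A constructive upper bound

In this section we first find long paths of small variation in a labeled complete graph. We then extract such paths from small squares and join them into routes.

### 4.1 Paths of small variation

Let $N$ be large and let $\eta=1/\ln N$. The *score* of a graph with $v\le N$ vertices and $e$ edges is $e/v^{1+\eta}$. Let $\rho$ be the least integer with $(1+\eta)^{\rho-1}\ge4\ln N$, and let $\ell_0=2\rho=O(\log N\log\log N)$. The next lemma adapts the expansion argument of [14, Lemma 2.4].

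**Lemma 1** *Let $G$ have score at least $D>0$, and let $X$ be a set of at most $\eta D/16$ vertices. If two vertices of $G-X$ are at distance greater than $\ell_0$ in $G-X$, then a proper induced subgraph of score at least $D$ can be found in polynomial time.*

**Proof.** A vertex of degree less than $D$ can be deleted, because $v^{1+\eta}-(v-1)^{1+\eta}\ge1$. Assume that there is none.

One of the two given vertices has at most $v/2$ vertices in its ball of radius $\rho$ in $G-X$. Let $B_i$ be its ball of radius $i$, and let $b_i=|B_i|$. For $i\ge1$ we have $b_i\ge D/2$, and hence $|X|\le\eta b_i/8$.

For $1\le i<\rho$, every edge lies inside one of the proper subsets $B_{i+1}\cup X$ and $V(G)\setminus B_i$. Suppose that none of these sets induces a graph of score at least $D$. Then

$$v^{1+\eta}<\bigl((1+\eta/8)b_{i+1}\bigr)^{1+\eta}+(v-b_i)v^\eta.$$

With $u_i=\ln(v/b_i)$, this gives $u_{i+1}<u_i/(1+\eta)+\eta/8$. Since $u_1\le\ln N$, we obtain $u_\rho<1/4+(1+\eta)/8<\ln2$. This contradicts $b_\rho\le v/2$. □

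Call a graph *$x$-linked* if deleting any set of at most $x$ vertices leaves a graph of diameter at most $\ell_0$. By Lemma 1, a minimal induced subgraph of score at least $D$ is $x$-linked whenever $x\le\eta D/16$.

If $x\ell_0\le\eta D/16$, an $x$-linked subgraph of score at least $D$ can also be found in polynomial time. For each nonadjacent pair, greedily collect internally disjoint paths of length at most $\ell_0$. If every pair receives $x+1$ paths, the graph is $x$-linked. Otherwise, apply Lemma 1 to the interior vertices collected for a failing pair, and restart with the smaller graph.

**Lemma 2** *Let the edges of $K_N$ have labels in an interval of length $w$. There is a path with $\Omega(N/\log N)$ vertices and variation $O(w\log^2N\log\log N)$. A path with $\Omega(N/(\log^2N\log\log N))$ vertices and the same bound on its variation can be found in polynomial time.*

**Proof.** Let $b=16/\eta$ for the first statement and $b=16\ell_0/\eta$ for the second. Put $D_k=2^k(b+2k)$. We show by induction that a graph of score at least $D_k$, with labels in an interval of length $w$, has a path with $2^k$ vertices and variation at most $k(\ell_0+1)w$. The case $k=0$ is trivial.

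For $k\ge1$, pass to a $2^k$-linked subgraph $G$ of score at least $D_k$. Sort its edges by label and split them as evenly as possible into spanning subgraphs $G_1$ and $G_2$. Their scores are at least $(D_k-1)/2$, and the lengths of their label intervals add up to at most $w$.

Deleting $2^{k-1}$ vertices lowers a score by at most $2^{k-1}$, and $(D_k-1)/2-2^{k-1}\ge D_{k-1}$. Induction therefore gives a path $P_1$ in $G_1$ and then a path $P_2$ in $G_2-V(P_1)$.

Join the end of $P_1$ to the start of $P_2$ by at most $\ell_0$ edges of $G$, avoiding their other vertices. This adds at most $(\ell_0+1)w$ to the total variation. Keeping the first $2^k$ vertices completes the induction.

The score of $K_N$ is at least $N/6$, so we can take $2^k=\Omega(N/b)$. The recursion makes $O(N)$ calls. □

### 4.2 From paths to routes

**Proposition 1** *Part (i) of Theorem 1 holds.*

**Proof.** Let $N=\lceil\sigma\log^3\sigma\log\log\sigma\rceil$ for the first claim, and let $N=\lceil\sigma\log^4\sigma(\log\log\sigma)^2\rceil$ for the second. By Lemma 2, there is a number $p\ge c\sigma$ such that any $N$ customers contain a path with $p$ vertices and color variation $O(p)$.

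While $t\ge N$ customers remain, some square of diameter $d=O(\sqrt{N/t})$ contains $N$ of them. Extract such a path from this square. Its internal q-edges cost $O(pd)$. Summing over all extractions gives

$$\sum pd=O\Bigl(\sum_{t\le n}\sqrt{N/t}\Bigr)=O(\sqrt{Nn}).$$

Regard the remaining customers as one-vertex paths, so that there are $M\le n/p+N$ paths. Concatenate them in the order given by a short path through their first vertices. The connecting edges have total length $O(\sqrt M+\sum d)$. The new q-edges thus cost $O(\sigma\sqrt M+\sigma\sum d)$, which is $O(\sqrt{Nn})$ because $p\ge c\sigma$ and $\sigma\le\sqrt n$. Cutting the result into $K$ routes adds $O(K\sigma)=O(\sqrt n)$.

Finally, a point of the weak relaxation costs at least $\sum_e\gamma_e\xi_e$. By the degree constraints, the edges that meet a regular customer and avoid the depot have total value at least $0.99n-K$. Hence $z_{LP}\ge c\sqrt n$, and the ratio is $O(\sqrt N)$. □

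## 5. Labelings in which every long path has large variation

Let $g(s)=\ln s/(\ln\ln s)^4$ for $s\ge\exp(e^4)$, and extend $g$ to smaller $s$ as a constant. Then $g$ is nondecreasing and $g(4s)\le1.1\,g(s)$. This section proves the following statement.

**Proposition 2** *For every $s=2^m$, the edges of $K_{s,s}$ have labels in $[0,1]$ such that every path $P$ with $\ell$ edges satisfies*
$$1+\operatorname{var}(P)\ge c\,g(s)\,\ell/s.$$

Since $\ell<2s$, any labeling works for bounded $m$. We therefore assume that $m$ is large, and put $k=\lceil\log_2(m+1)\rceil$.

### 5.1 The construction

Let $a=2+1/m$. The *value* of a word $\omega=(\omega_0,\dots,\omega_{m-1})\in\{0,1\}^m$ is $\sum_j\omega_ja^j$. Values lie in $[0,2s]$, and distinct words have values at least 1 apart. We identify a word with its value.

A *$j$-window* is the set of words with given digits $\omega_j,\dots,\omega_{m-1}$. Its width is at least $2^j-1$. A $(j+1)$-window consists of two $j$-windows separated by a *gap of level $j$*, whose length is

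$$a^j-\frac{a^j-1}{a-1}\ge\frac{2^j}{m+1}.$$

A word is *$j$-isolated* if all words outside its $j$-window are at distance greater than $2^{j-2}$ from it.

**Lemma 3** *If $2\le j\le m-k$, every word is $i$-isolated for some $i\in\{j,\dots,j+k\}$.*

**Proof.** If $\omega_{i-1}\ne\omega_{i-2}$, then $\omega$ is at distance at least $2^{i-2}$ from both ends of its $i$-window, so it is $i$-isolated. We may thus assume that $\omega_{j-1},\dots,\omega_{j+k-1}$ are all equal, and by symmetry that they equal 1. Then $\omega$ is at least $2^{j-1}$ above the lower end of its $j$-window. The gap above that window, if there is one, has level at least $j+k$ and length at least $2^j$. So $\omega$ is $j$-isolated. □

We now assign words to edges at random. A *0-block* is a single edge. A *$(j+1)$-block* is a complete bipartite graph with sides $A_0\cup A_1$ and $B_0\cup B_1$, where each of the four *halves* has $2^j$ vertices. It is the union of four independent $j$-blocks $\beta_{uv}$, $u,v\in\{0,1\}$, called its *children*. The sides of $\beta_{uv}$ are identified with $A_u$ and $B_v$ by independent uniformly random bijections, and its edges receive the digit $\omega_j=u+v\bmod2$.

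An $m$-block is a copy of $K_{s,s}$ with the following properties.

- Every vertex has exactly one edge with each word.
- Adjacent edges whose words are in the same $j$-window lie in the same $j$-block.
- Two children of a block that receive different digits share exactly one half.

A starting vertex and a sequence of words $\varphi_1,\dots,\varphi_\ell$ therefore determine a walk. Call the sequence *admissible* if, for every $j$, no $2^{j+1}$ consecutive terms lie in one $j$-window. Since a $j$-block has $2^{j+1}$ vertices, only admissible sequences can give paths.

### 5.2 Conflicts

A pair of indices $1<i<i'<\ell$ is a *conflict of level $h$* if:

- $\varphi_i,\dots,\varphi_{i'}$ lie in one $(h+1)$-window;
- $\varphi_{i-1},\varphi_i,\varphi_{i+1}$ lie in one of its two $h$-windows;
- $\varphi_{i'-1},\varphi_{i'},\varphi_{i'+1}$ lie in the other.

Such a conflict has weight $2^{-h}$. Let $\Psi$ be the total weight of the conflicts. It depends only on the sequence.

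**Lemma 4** *For a fixed starting vertex and a fixed sequence, the walk is a path with probability at most $e^{-\Psi/4}$.*

**Proof.** A vertex has a local name in each block that contains it, and these names are related by the random bijections. We reveal values of the bijections only when they are needed. To traverse an edge, we descend from the $m$-block to a 0-block, computing the names of the current vertex. We then ascend, computing the names of the next vertex. We stop as soon as the new vertex receives a known name of an earlier vertex. This never happens if the walk is a path.

Consider an ascent from an $h$-block $\beta'$ into a half $S$ of its parent. Given all that has been revealed, the new name is uniform among the elements of $S$ that are not yet revealed values of this bijection. Let $\kappa$ of these elements be known names of earlier vertices. The process continues with probability at most $1-\kappa2^{-h}\le\exp(-\kappa2^{-h})$. Hence

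$$\mathbf 1\{\text{not stopped}\}\cdot\exp\Bigl(\sum\kappa2^{-h}\Bigr),$$

with the sum taken over the ascents made so far, is a supermartingale. It suffices to show that the final sum is at least $\Psi/4$ whenever the walk is a path.

Let $(i,i')$ be a conflict of level $h$. The edges $i-1,i,i+1$ lie in one child $\beta$ of an $(h+1)$-block. The edges $i'-1,i',i'+1$ lie in a child $\beta'$ of the same block, and $\beta$ and $\beta'$ share a half $S$. Let $u$ and $u'$ be the endpoints in $S$ of the edges $i$ and $i'$.

The vertex $u'$ is reached after $u$, through an edge of $\beta'$. At that moment the name of $u$ in $S$ is known. It is not a revealed value of the bijection of $\beta'$, because both path edges at $u$ lie in $\beta$. So $u$ is counted in $\kappa$ at this ascent. Each pair $(u,u')$ arises from at most four conflicts, and the claim follows. □

**Lemma 5** *Let $1\le\lambda\le m/k^2$. An admissible sequence with $\ell\ge s/m$ terms and variation at most $\lambda\ell$ has $\Psi\ge c\,m\ell/(\lambda k^3)$.*

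**Proof.** We work at the scales $j$ with $m/4\le j\le m/2$, and write $t_j=2^{j-2}$.

*Stretches.* Let $W(t)$ be the maximum of $\sum(|\varphi_q-\varphi_p|-t)$ over all families of index intervals $[p,q]$ with disjoint interiors. Then $0\le W(t)\le\lambda\ell$. Fix a maximizing family for $t_j$, and let $\nu_j$ be its size. Evaluating this family at $t_{j-1}$ gives $W(t_{j-1})\ge W(t_j)+2^{j-3}\nu_j$. Consequently,

$$\sum_j2^{j-3}\nu_j\le\lambda\ell. \tag{2}$$

Inside an interval of the family, the sequence never moves more than $t_j$ against the direction of the interval. Otherwise, splitting the interval at that move would increase the sum. In each part left uncovered by the family, the terms differ by at most $t_j$, since otherwise an interval could be added. The indices thus split into at most $2\nu_j+1$ *stretches*. On each stretch, the sequence either never falls by more than $t_j$ or never rises by more than $t_j$.

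*Good indices.* An index $1<i<\ell$ is *$j$-good* if $\varphi_i$ is $j$-isolated and $|\varphi_{i\pm1}-\varphi_i|\le t_j$. In that case $\varphi_{i-1},\varphi_i,\varphi_{i+1}$ lie in one $j$-window. Since $t_j\ge2^{m/4-2}$, at least half of the indices satisfy the second condition at every scale. By Lemma 3, there are at least $m\ell/(10k)$ pairs $(i,j)$ such that $i$ is $j$-good.

Suppose that two $j$-good indices of one stretch have their terms in the same $j$-window. Then all the terms between them lie in that window, because leaving and returning requires both a rise and a fall of more than $t_j$. By admissibility, a stretch has fewer than $2^{j+1}$ good indices in each $j$-window.

*Packets.* Split the $j$-good indices of each stretch into consecutive *packets* of size $2^{j+3}$, discarding a smaller remainder. Let $D$ denote the variation of the sequence between the first and last index of a packet. At each scale, the values $D$ add up to at most $\lambda\ell$. Discard also the packets with $D>m2^j$.

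By (2), the remainders account for at most $128\lambda\ell+2^{m/2+4}$ pairs $(i,j)$. The discarded packets account for at most $8\lambda\ell$. For large $m$, the surviving packets of all scales therefore satisfy

$$\sum2^{j+3}\ge\frac{m\ell}{20k},\qquad\sum D\le m\lambda\ell. \tag{3}$$

*Conflicts in a packet.* Two distinct gaps of level at least $h$ have a whole $h$-window between them. Hence the range of the values of a packet contains at most one gap whose level $h$ satisfies $2^h>D+1$. Keep half of the packet, all on one side of this gap if it exists. Each of these $2^{j+2}$ indices has at least $2^{j+1}$ partners in other $j$-windows. This gives at least $4^{j+1}$ pairs $i<i'$.

For such a pair, let $h$ be the highest level of a gap between $\varphi_i$ and $\varphi_{i'}$. The two terms lie in the two $h$-windows of one $(h+1)$-window, and

$$2^j\le2^h\le D+1\le(m+1)2^j.$$

The two indices belong to one stretch, so every intermediate term is within $t_j$ of the interval between $\varphi_i$ and $\varphi_{i'}$. By isolation, it lies in the same $(h+1)$-window. Thus $(i,i')$ is a conflict of level $h$, and its weight is at least $1/(2D)$.

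Since $h-k\le j\le h$, each conflict is found at no more than $k+1$ scales. The Cauchy–Schwarz inequality and (3) now give

$$\Psi\ge\frac2{k+1}\sum\frac{4^j}{D}\ge\frac2{k+1}\cdot\frac{(\sum2^j)^2}{\sum D}\ge c\,\frac{m\ell}{\lambda k^3}.\qquad\square$$

**Proof of Proposition 2.** Let $\lambda=\lfloor c_0m/k^4\rfloor$ for a small constant $c_0$. A sequence is determined by its first word and its successive differences in rank, and a difference in rank is at most the difference in value. So the number of sequences with $\ell$ terms and variation at most $\lambda\ell$ is at most

$$s\,2^\ell\binom{\lambda\ell+\ell}{\ell}\le s\bigl(2e(m+1)\bigr)^\ell.$$

If $c_0$ is small enough and $\ell\ge s/m$, Lemmas 4 and 5 show that each of them gives a path with probability at most $e^{-3k\ell}$. The sum of these probabilities over all sequences, all $2s$ starting vertices and all $\ell\ge s/m$ is less than one.

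For some outcome, therefore, every path with $\ell\ge s/m$ edges has variation greater than $\lambda\ell$. Shorter paths have $\lambda\ell\le s$. In both cases $2s+\operatorname{var}(P)\ge\lambda\ell$, and we divide the labels by $2s$. □

## 6. Instances with a large gap

We first color the edges so that nearly all of them are expensive on average. We then recolor a sparse set of edges, which a fractional solution can follow without reloads but an integer solution cannot.

### 6.1 The background coloring

**Lemma 6** *There is a coloring with the following property. Let any set $F$ of edges be recolored with colors at most $\sigma/2$. A solution that uses $M$ edges outside $F$ between regular customers then costs at least $cM\sqrt{\sigma g(\sigma)/n}$. With $g$ replaced by 1, such a coloring can be constructed in polynomial time.*

**Proof.** Multiply all lengths by $20\sqrt n$, so that regular customers are at least 1 apart. Let $L$ be the largest power of two not exceeding $c_1\sqrt{\sigma g(\sigma)}$, where $c_1$ is a small constant. For $1\le2^j<L$, an edge between regular customers has *scale* $j$ if its length is in $[2^j,2^{j+1})$.

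Draw a grid of side $2^{j-1}$. Each cell holds at most $4^j$ regular customers. An edge of scale $j$ joins two different cells, and each cell is joined in this way to at most 80 others. Partition these pairs of cells into 160 matchings. The edges of scale $j$ then form 160 *classes*, each a vertex-disjoint union of subgraphs of $K_{4^j,4^j}$.

Give each class an interval of length $R_j=L2^j/g(4^j)$, with an unused margin of length $R_j$ on each side. The numbers $R_j$ increase geometrically, so the total length required is $O(L^2/g(L^2))=O(c_1^2\sigma)$. For small $c_1$, the intervals and their margins fit disjointly into $[\sigma/2,\sigma]$.

Label each bipartite graph as in Proposition 2, rescaled to the interval of its class. All other edges receive the label $\sigma$, and a recolored edge leaves its class and takes its new color as its label. The color of an edge is its label rounded down. Consequently, $1+\alpha|col(e)-col(f)|$ is at least $\min\{1,\alpha\}$ times the difference between the labels of $e$ and $f$.

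Charge to each edge $e$ the amount $\frac12\gamma_e(1+\alpha|col(e)-col(f)|)$ from each q-edge $(e,f)$ of the solution. An edge of length at least $L$ is charged at least $L$.

Now consider a maximal run $P$ of $\ell$ consecutive edges of one class of scale $j$. It lies in a single bipartite graph. The labels of the edges just before and after it are at distance at least $R_j$ from the interval of the class. With $\operatorname{var}(P)$ measured before rescaling, the run is charged at least

$$c\,2^jR_j\bigl(1+\operatorname{var}(P)\bigr)\ge c\,2^jR_j\,g(4^j)\,\ell/4^j=cL\ell.$$

Restoring the original lengths proves the first claim. With $g$ replaced by 1, the constant labeling satisfies Proposition 2, and the construction is explicit. □

### 6.2 The fractional solution

Write $K$ as a sum of numbers $p\in\{2,3\}$. Take a path of length $O(\sqrt n)$ through the customers, and cut it into one *segment* of $pQ$ customers for each summand $p$. Cut each segment into $Q$ *layers* of $p$ consecutive customers. Index the layers cyclically by $t\in\mathbb Z_Q$, and identify each layer with the field $\mathbb F_p$.

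Let $f_t$ run periodically through $p+1$ pairwise non-proportional nonzero linear forms on $\mathbb F_p^2$. This is possible because $p+1$ divides $Q$. For $u\in\mathbb F_p^2$, let $C_u$ be the cycle that visits customer $f_t(u)$ in layer $t$. Every customer lies on $p$ of these cycles, and:

(a) two customers in layers at distance one or two lie on exactly one common cycle;

(b) any two cycles meet within any $p+1$ consecutive layers.

Indeed, two different forms are coordinates on $\mathbb F_p^2$, and every nonzero vector is in the kernel of one form.

By (a), the cycles are edge-disjoint. Let $F$ be their union. Starting from the coloring of Lemma 6, give the cycles of each segment distinct colors among $i\lfloor\sigma/20\rfloor$, $1\le i\le9$.

**Proposition 3** *This instance has $z^*\ge c\sqrt{n\sigma g(\sigma)}$.*

**Proof.** Partition each segment into *bands* of $p+1$ consecutive layers. There are at least $n/12$ bands. Fix a feasible solution.

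Suppose that every customer of some band has both of its solution edges on a single cycle $C_u$. The $p$ customers of the first layer then use distinct cycles, and the solution follows each of these cycles through the whole band. By (b), two of them meet, which is impossible. Hence every band contains a customer that has an edge outside $F$ or switches between two cycles.

At most $0.03n+2K$ bands contain a customer that is irregular, or is adjacent in the solution to an irregular customer or to the depot. At least $n/20$ bands remain. If half of them contain a switch, each switch costs at least $c\sigma/\sqrt n$, and the claim follows. Otherwise Lemma 6 applies with $M\ge n/80$. □

For $t\in\mathbb Z_Q$, turn every cycle into a route by inserting the depot between layers $t$ and $t+1$, and give this route weight $1/p$. The resulting weighting $\theta^t$ covers every customer once and has total weight $K$. Let $\theta^{\rm av}$ be the average of all feasible solutions. Our fractional solution is

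$$\theta=\frac{1-\mu}{Q}\sum_{t}\theta^t+\mu\,\theta^{\rm av},\qquad\mu=\frac{400K^2}{n}.$$

A cycle is at most three times as long as its segment, and its route changes color only next to the depot. So $\theta^t$ costs $O(\sqrt n+K\sigma)$, while $\theta^{\rm av}$ costs $O(\sigma n)$. By (1), the cost of $\theta$ is $O(\sqrt n)$.

### 6.3 The valid inequalities

All our routes have $Q$ customers. The variables of [12] for routes with one or two customers therefore vanish, and the small routes inequalities hold trivially. The degree and linking equations hold for every weighting considered here.

As in [12], $\delta(S)$ is the cut of $S$, and $E(S)$ is the set of edges inside $S$. We write $\xi(A:B)$ for the value of the edges between $A$ and $B$. We write $y(A:B:C)$ for the value of the q-edges with their middle in $B$, one end in $A$ and the other in $C$. For $S\subseteq V^+$, let

$$\bar S=V^+\setminus S,\qquad r(S)=\lceil|S|/Q\rceil,\qquad\Lambda(S)=\xi(\delta(S))-2y(S:\bar S:S).$$

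On a single route, $\Lambda(S)$ is twice the number of groups of visits to $S$, where groups are separated by two or more consecutive other customers.

The blossom and $2k$-edges hypotour inequalities involve only $\xi$. Apart from the combs, the remaining inequalities proved valid in [12] take the following forms.

- *Triangle and depot inequalities:* $y_{ijk}+y_{kij}\le\xi_{ij}$, $\;\xi_{0i}\le1$ and $y_{0ij}+y_{0ji}\le1$.
- *Conflicting edges:* $\xi_{ij}+y(i:S:j)+y(T:i:T)\le1$ for a partition $S,T$ of $V^+\setminus\{i,j\}$, with the extra term $y(T:j:T)$ on the left if $|T|=2$.
- *Odd sets:* $\xi(E(S))-y(S:S:S)\le\lfloor|S|/2\rfloor$.
- *Lifted capacity cuts:* $\Lambda(S)\ge2r(S)$.
- *Lifted q-capacity cuts:* a constant upper bound on $y(S:S:S)+y(V\setminus S:S':V\setminus S)$, where $S'\subset S$.
- *Framed capacity inequalities:* a constant lower bound on $\Lambda(T)+\sum_j\Lambda(S_j)$, where the sets $S_j$ partition $T$.
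- *Multistars:* $\Lambda(S)\ge\frac2Q\bigl(|S|+y(S:\bar S:S)+2y(S:\bar S:\bar S)\bigr)$.
- *Hypotours on q-edges:* $(2-1/k)\Lambda(S)+2\xi(F_0)\ge2y(H)$, where $k=r(S)$, $F_0$ is a set of edges and $H$ is a set of $2k$ q-edges.

The values of the two constants will not matter.

**Proposition 4** *The edge vector of $\theta$ lies in the CVRP polytope, and $\theta$ satisfies all the inequalities listed above.*

**Proof.** Both claims hold for $\theta^{\rm av}$, so it suffices to consider a fixed $\theta^t$. Renumber the layers $1,\dots,Q$ in the order in which its routes visit them.

The triangle inequalities hold route by route. In the depot inequalities, and in the conflicting edges inequalities without the extra term, a route contributes at most one to the left-hand side, and only if it visits $i$. So these hold as well.

With the extra term, (a) shows that each of $\xi_{ij}+y(i:S:j)$, $y(T:i:T)$ and $y(T:j:T)$ is at most $1/2$. If the last two are both positive, then $i$ and $j$ are in the same layer and the first vanishes.

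For the other families we compare $\theta^t$ with an average of feasible solutions. Number the customers of each layer from 1 to $p$. Apply one common uniformly random permutation to the numbers in all even layers of the segment, and let vehicle $i$ visit the customers numbered $i$. Every edge between consecutive layers is then used with probability $1/p$. This average has the same edge vector as $\theta^t$, which proves the first claim. Its q-edge vector $\bar y$ agrees with $y$ on the q-edges that contain the depot.

Let $j$ be a customer of an inner layer. In both $y$ and $\bar y$, the q-edges centered at $j$ have value $1/p$ and form a perfect matching between the two neighboring layers. In $\bar y$, this matching pairs the equally numbered customers. By choosing the numberings layer after layer, we can prescribe it freely for each inner layer.

Let $\mathcal L$ be a laminar family of customer sets. Match as many pairs as possible inside its minimal sets, then inside their parents, and so on. This maximizes the number of pairs inside every set of $\mathcal L$ simultaneously. Hence we can arrange that

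$$\bar y(S:j:S)\ge y(S:j:S)\qquad\text{for all }S\in\mathcal L\text{ and }j\in V^+.$$

Take $\mathcal L=\{S,\bar S\}$ for the capacity, q-capacity and multistar inequalities, and $\mathcal L=\{T,S_1,S_2,\dots\}$ for the framed ones. In each case the slack at $y$ is at least the slack at $\bar y$, which is nonnegative. For the multistars, this uses the identity

$$y(S:\bar S:\bar S)=\xi(S:\bar S)-2y(S:\bar S:S)-y(S:\bar S:0),$$

by which $y(S:\bar S:S)$ has coefficient $-2+6/Q<0$ in the slack. For the odd sets, choose instead the matchings with the fewest pairs inside $S$.

Finally, every q-edge has value at most $1/2$. The left-hand side of a hypotour inequality is thus at least $4k-2\ge2k\ge2y(H)$. □

The teeth of a comb need not form a laminar family. For them we use the two averaging steps in the definition of $\theta$. Let $s(S)=\Lambda(S)-2r(S)\ge0$ denote the slack of a lifted capacity cut at $\theta$.

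**Lemma 7** *If $|S|\ge2$ and $|\bar S|\ge Q/10$, then $s(S)\ge1$.*

**Proof.** Suppose first that $|S|\ge Q/10$. At $\theta^{\rm av}$,

$$\Lambda(S)\ge y(S:\bar S:\bar S)\ge\frac{|S||\bar S|^2}{n^2}\ge\frac{n}{200K^2}.$$

By (1), the slack at $\theta^{\rm av}$ is at least $1/\mu$. The slack at each $\theta^t$ is nonnegative, so $s(S)\ge1$.

Now let $|S|<Q/10$. We must show that $\Lambda(S)\ge3$. At $\theta^{\rm av}$, the routes that visit at least one of two given customers have weight at least $3/2$, because $K\ge2$. By (a), the same holds at $\theta^t$ if two customers of $S$ lie in layers of one segment at distance one or two. If there are no such customers, every visit to $S$ forms its own group, and $\Lambda(S)=2|S|\ge4$. □

A *comb* has a handle $H\subset V^+$ and teeth $T\subseteq V$, each meeting both $H$ and $V\setminus H$. The intersection of any two teeth is contained in $H$ or disjoint from it.

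A tooth splits $V$ into $T\cap H$, $T\setminus H$ and $V\setminus T$. Let $D$ be the part containing the depot, and let $X_1$ and $X_2$ be the other two. Define

$$R_T=r(X_1)+r(X_2)+r(X_1\cup X_2),\qquad Y_T=y(X_1:D:X_1)+y(X_2:D:X_2).$$

Let $\pi_T=\xi(\delta(T))-2Y_T$ if $0\notin T$, and $\pi_T=\xi(\delta(T))$ otherwise. When $\sum_TR_T$ is odd, the comb inequality of [12] is

$$\xi(\delta(H))+\sum_T\pi_T\ge\sum_TR_T+1. \tag{4}$$

**Proposition 5** *The weighting $\theta$ satisfies the comb inequalities (4).*

**Proof.** Suppose first that there is a single tooth. If $0\notin T$, then $R_T\le2r(T)+1$, while $\pi_T\ge\Lambda(T)\ge2r(T)$ and $\xi(\delta(H))\ge2$. If $0\in T$, the subadditivity of $r$ and the parity of $R_T$ give

$$R_T+1\le2r(T\cap H)+2r(V\setminus T)\le\xi(\delta(H))+\xi(\delta(T)).$$

Now suppose that there are at least two teeth. Then no tooth equals $V$, so $X_1$ and $X_2$ are nonempty. The edge sets $(T\cap H:T\setminus H)$ are disjoint subsets of $\delta(H)$. It is therefore enough to prove, for each tooth, that

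$$\Xi:=\xi(\delta(T))+\xi(T\cap H:T\setminus H)-2Y_T\ge R_T+\tfrac12.$$

The first two terms count the edges between different parts, so they equal half the sum of the cuts of $X_1$, $X_2$ and $X_1\cup X_2$. Each q-edge counted in $Y_T$ is subtracted in two of the three corresponding values of $\Lambda$. Hence

$$\Xi-R_T\ge\tfrac12\bigl(s(X_1)+s(X_2)+s(X_1\cup X_2)\bigr).$$

By Lemma 7, this settles the claim unless one of $X_1,X_2$ is a singleton $\{v\}$ and the other is a set $X$ with $|\bar X|<Q/10$. In that case $R_T=2K+1$ and

$$\Xi=\Lambda(X)+2y(X:v:X)+\xi(v:D).$$

Every route visits $X$ and so contributes at least 2 to $\Xi$. A route that visits $X$ both before and after $v$ contributes at least 4. Indeed, the extra 2 comes from the second term if both neighbors of $v$ are in $X$, and from the third term if both are in $D$. Otherwise it comes from a second group of visits to $X$.

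The position of $v$ on its route is uniform under $\theta$. Since $|\bar X|<Q/10$, the routes that visit $X$ on both sides of $v$ have weight at least $4/5$. Therefore $\Xi\ge2K+8/5>R_T+1/2$. □

Propositions 4 and 5 give $z_{CG}=O(\sqrt n)$. Together with Proposition 3, this proves part (ii) of Theorem 1.

## 7. Hardness of approximation

The background coloring also limits methods that are not based on linear programming.

**Proposition 6** *Part (iii) of Theorem 1 holds.*

**Proof.** Let $G$ be a graph with $q$ vertices, two of which are marked as start and end. Deciding whether a Hamiltonian path joins them is $\mathcal{NP}$-complete, and we may assume that $q$ is large.

Let $\sigma=q^{\lceil3/\epsilon\rceil}$, and take a square grid with $n=(\sigma K^2q)^2$ customers, so that (1) holds. Traverse its rows in alternating directions, and cut this path into groups of $q$ consecutive customers. Place a copy of $G$ on each group. Let $F$ consist of the edges of these copies and the edges from the end of each copy to the start of the next. Use the explicit coloring of Lemma 6, and recolor $F$ with color 1.

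If $G$ has the required path, then $F$ contains a path of length $O(q\sqrt n)$ through all the customers. Cutting it into $K$ routes gives $z^*=O(q\sqrt n)$.

Otherwise, in any solution, every group has a customer with an edge outside $F$. At least $n/(2q)-2K$ such edges avoid the depot, and Lemma 6 gives $z^*\ge c\sqrt{\sigma n}/q$.

The two cases differ by a factor of at least $c\sqrt\sigma/q^2>\sigma^{1/2-\epsilon}$. □

## 8. Concluding remarks

For evenly spread unit-demand customers and $n\ge\sigma^2K^4$, the worst-case integrality gap of the CVRP-RC is $\sqrt\sigma(\log\sigma)^{\Theta(1)}$. This holds both for the basic relaxation and for the strongest one considered here. Column generation and all the cuts of [12] can therefore improve the worst-case guarantee by a factor of at most $(\log\sigma)^{1+o(1)}$. They may still be very effective on particular instances.

The exponent of $\log\sigma$ remains undetermined between $1/2$ and $3/2$. The discrepancy comes entirely from the difference between Lemma 2 and Proposition 2, which concern only paths of small variation in labeled graphs. We have also left open the case of short routes, in which the reloads next to the depot are no longer negligible, and the corresponding question for the angle costs of [12].
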